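# The Identifiability Limit for Linear Regression Mixtures of Unknown Order on $n$ Equidistant Carriers Is $n^{2+o(1)}$ Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider finite mixtures of linear regressions with Normal errors and constant mixing proportions, observed at the fixed carriers $1,\dots,n$. The hyperplane covering condition for identifiability admits $n-1$ components on this design. We determine, up to logarithmic factors, how far this number can be raised when a mixture has to be distinguished from all other finite mixtures.

The main result is an example with $O(n^2\log^2 n)$ components that is not identifiable. Earlier constructions give cubic bounds. Conversely, an adaptation of a recent argument of Alpers shows that every mixture with fewer than $n^2/8-O(\log^2 n)$ components is identifiable. Both bounds extend to full factorial designs with $n$ equidistant levels. The competing mixture in the example has more than $n^3$ components, so the problem in which both mixtures obey the same bound is not settled.

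*Keywords and phrases:* Identifiability, Linear Regression, Mixture Model, Equidistant Design, Discrete Tomography

## 1 Introduction

A model that is not identifiable as a whole may still determine many of its parameter values:

**Definition 1.1 (Identifiable parameter)** *Let $(F_J)_{J\in\Omega}$ be a family of distributions. A parameter $J$ is identifiable if $F_{\hat J}=F_J$ implies $\hat J=J$ for all $\hat J\in\Omega$.*

Here $\Omega$ will consist of all finite mixtures of linear regressions with $p$ independent variables ("carriers"), observed on a finite design $X\subset\mathbb R^p$. The number of components is unknown, so no bound is imposed on it in $\Omega$.

**Definition 1.2 (Critical number)** *$s(X)$ is the smallest number of components of a mixture $J\in\Omega$ that is not identifiable on $X$.*

Hennig (1996, Theorem 4.4; see also Hennig (2000)) showed that mixtures with fewer than $h$ components can be distinguished from one another, where $h$ is the number of hyperplanes needed to cover $X$. His example 3.6 concerns three components on three equidistant carriers, and he remarks on the difficulty of constructing larger examples. This raises the question of how small such examples can be on

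$$E_n:=\{1,\dots,n\}$$

and on the factorial designs $E_n^p$. All these designs have $h=n$.

For $p=1$ the question belongs to discrete tomography: each carrier supplies one projection of the distribution of slope and intercept. The argument of Rényi (1952) and Heppes (1956) gives $s(X)\ge |X|$, with equality for designs derived from regular polygons. For generic directions, Matoušek, Přívětivý and Škovroň (2008) showed that point sets of superpolynomial size are determined. Neither case describes an equidistant design.

On $E_n$, the coefficients of $\prod_{j=1}^n(1-z_1z_2^{-j})$ give the classical example, with $O(n^3)$ components (see Hajdu and Tijdeman (2001)). For equal weights and suitable rational directions, Alpers and Larman (2015) obtained $O(n^{3+\varepsilon})$. The closest work is Alpers (2026). He proved that two different lattice sets with equal projections in $n$ directions have at least $n^2/9-O(n\log n)$ points each. In the weighted case he bounded the two supports together by twice this amount. We know of no earlier subcubic upper bound on $s(X)$ for any sequence of rational designs with $p=1$.

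We prove that, for an absolute constant $C$ and all $n\ge2$, $p\ge1$,

$$\frac{n^2}{8}-C\log^2 n\ \le\ s(E_n^p)\ \le\ Cn^2\log^2 n. \tag{1}$$

Section 2 states the model and reduces the problem to signed measures. Section 3 contains the main result, the example behind the upper bound. Section 4 proves the lower bound by Alpers' 2-adic method, with a positivity argument that makes it apply to each mixture separately. It also shows that no design of $n$ rational points on the line has a critical number of smaller order than $n^2$.

**Remark 1.3** *If the competitor $\hat J$ may have no more components than $J$, the lower bound in (1) remains valid, but our example does not apply. For that problem the gap between the orders $n^2$ and $n^3$ remains.*

**Notation:** $S(\mu)$ is the support and $\mu^+$ the positive part of a signed measure $\mu$. A prime denotes transposition, $\mathrm i$ is the imaginary unit, and $\|\phi\|$ is the distance from $\phi\in\mathbb R$ to $2\pi\mathbb Z$. The letter $C$ denotes positive absolute constants that may change from place to place.

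## 2 Mixtures on a Fixed Design

We use the fixed carriers mixture model of Hennig (1996, Model 2.4).

**Model 2.1 (Fixed design)** *Let $\Omega$ be the set of finitely supported distributions on $\mathbb R^{p+1}\times[0,\infty)$. For a nonempty finite $X\subset\mathbb R^p$ and $J\in\Omega$,*

$$F_J:=\bigotimes_{x\in X}\int \mathcal N_{(x',1)\beta,\ \sigma^2}\;dJ(\beta,\sigma^2).$$

*The components of $J$ are the elements of $S(J)$.*

Replicating carriers has no effect on identifiability. Neither has an invertible affine transformation of the carriers.

**Definition 2.2 (Null measure)** *A finitely supported signed measure $\mu$ on $\mathbb R^{p+1}$ is null for a set $X\subseteq\mathbb R^p$ if its image under $\beta\mapsto(x',1)\beta$ is zero for every $x\in X$.*

For $p=1$ we write $\beta=(a,b)$, with slope $a$ and intercept $b$. The next lemma is the usual criterion for uniqueness of nonnegative solutions of linear equations (cf. Donoho and Tanner (2005)).

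**Lemma 2.3 (Reduction)** *$s(X)$ is the minimum of $|S(\mu^+)|$ over all $\mu\ne0$ that are null for $X$.*

**Proof:** Finite Normal mixtures are identifiable (Yakowitz and Spragins (1968)). Components of variance zero cause no difficulty, since they form the discrete part. Hence $F_J=F_{\hat J}$ holds exactly if $(J-\hat J)(\,\cdot\times\{\sigma^2\})$ is null for every $\sigma^2$. If $J\neq\hat J$, one of these measures is nonzero, and it has at most $|S(J)|$ positive atoms.

Conversely, let $\mu\neq0$ be null. Its total mass is zero. For any $J$ with $S(J)\supseteq S(\mu^+)\times\{\sigma^2\}$ and all small $\theta>0$,

$$\hat J:=J-\theta\,\mu\otimes\delta_{\sigma^2} \tag{2}$$

belongs to $\Omega$, differs from $J$ and satisfies $F_{\hat J}=F_J$. ∎

## 3 A Nearly Quadratic Example for Non-identifiability

In this section $p=1$, $n$ is sufficiently large, and "null" means null for $E_n$.

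**Theorem 3.1 (Equidistant carriers)** *There are finite sets $A\subset Z\subset\mathbb Z^2$ with*

$$|A|\le Cn^2\log^2n,\qquad |Z|\ge n^3\log^2 n,$$

*and a null measure, supported in $Z$, that is strictly negative at every point of $Z\setminus A$. Consequently, for any $\sigma^2\ge0$, every mixture with support $A\times\{\sigma^2\}$ has the same distribution on $E_n$ as some mixture with support $Z\times\{\sigma^2\}$.*

In particular, the non-identifiable mixture can have integer coefficients, equal proportions and equal variances.

The starting point is a periodic pattern. Let $q$ be prime and

$$\Lambda_{q,m}:=\{(a,b)\in\mathbb Z^2: ma+b\equiv0 \bmod q\}.$$

The function $q1_{\Lambda_{q,m}}-1$ is positive on a fraction $1/q$ of the lattice. It sums to zero over each period of a line $aj+b=\text{const}$, provided that $j\not\equiv m \bmod q$. We want to cut it off to a region of about $n^3$ points, using $q$ of order $n$ in the middle and smaller primes near the boundary. The difficulty is to keep all line sums exactly zero without losing the signs.

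We do this on the side of the Laplace transform. Let

$$\mathcal M:=\mathbb C^2/(2\pi\mathrm i\mathbb Z)^2,\qquad L_j\zeta:=\zeta_1-j\zeta_2,\qquad V_j:=\{\zeta\in\mathcal M: L_j\zeta\in2\pi\mathrm i\mathbb Z\}.$$

Points of $\mathcal M$ are written $\zeta=\xi+\mathrm i\omega$, and functions of $\xi$ are also regarded as functions on $\mathcal M$. If a finite sum $\sum_{\beta\in\mathbb Z^2} f_\beta e^{\beta'\zeta}$ vanishes on $V_1,\dots,V_n$, then the numbers $\operatorname{Re}f_\beta$ form a null measure. To see this, insert $\zeta=(jz,z)$ and compare coefficients.

The following form of Hörmander's (1965) estimate will produce such sums. Integrals are taken with respect to Lebesgue measure.

**Theorem 3.2 (Hörmander, Demailly)** *Let $\varphi\not\equiv-\infty$ be plurisubharmonic on $\mathcal M$. Let $\chi(\xi)$ be smooth, and suppose that the smallest eigenvalue $\gamma(\xi)$ of its Hessian is positive everywhere. For every smooth, compactly supported $P$ on $\mathcal M$ for which the right side below is finite, there is $u$ such that $P-u$ is holomorphic and*

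$$\int_{\mathcal M}|u|^2e^{-2\varphi-2\chi}\le C\int_{\mathcal M}\gamma^{-1}|\bar\partial P|^2e^{-2\varphi-2\chi}.$$

This is the $L^2$ existence theorem with singular weights (Demailly (1982); Demailly (2012), Chapter 5). It is applied on the Stein manifold $\mathcal M$, with Kähler form $2\mathrm i\partial\bar\partial\chi$, to $\bar\partial P\wedge d\zeta_1\wedge d\zeta_2$.

Several ways of using it are borrowed. Forcing zeros by poles of the weight goes back to Bombieri (1970). Correcting a cut-off Gaussian is the peak section method of Tian (1990). For the construction of polynomials with exponents in a convex set, see Magnússon, Sigurðardóttir and Sigurðsson (2023). What has to be found here are weights suited to the design and to the lattices $\Lambda_{q,m}$.

For $\xi\in\mathbb R^2$ put

$$\tilde\xi:=(n\xi_1,n^2\xi_2),\qquad R(\xi):=\sqrt{1+|\tilde\xi|^2},\qquad U(\xi):=\sqrt{1+\tilde\xi_2^{\,2}}.$$

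**Definition 3.3 (Good points)** *Let $q\le48n$ be prime. A point $\zeta=\xi+\mathrm i\omega$ is $q$-good if*

- *$\|\omega_2-2\pi t/q\|\le q^{-2}$ for some $t\in\{1,\dots,q-1\}$,*
- *$2n^2/q^2\le U(\xi)\le2500\,n^2/q^2$,*
- *$\operatorname{dist}(L_j\zeta,2\pi\mathrm i\mathbb Z)\ge1/(10n)$ for $j=1,\dots,n$.*

**Lemma 3.4 (Singular weight)** *There are a norm $H_0$ on $\mathbb R^2$ with $H_0(\xi)\le C|\tilde\xi|$ and a plurisubharmonic function $\varphi$ on $\mathcal M$ with the following properties.*

*(a) $\varphi\le H_0+C$ everywhere.*

*(b) $\varphi\ge H_0-C\log n$ at every $q$-good point.*

*(c) If $1\le j\le n$, $f$ is holomorphic, and $|f|^2e^{-2\varphi}$ is locally integrable near $V_j$, then $f$ vanishes on $V_j$.*

**Proof:** Let $\hat c$ be $4\pi$ times the density of a sum of four independent variables, each uniform on $[-1/(200n),1/(200n)]$, extended with period $2\pi$. Then

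$$\hat c(\phi)=\sum_{j\in\mathbb Z}c_je^{\mathrm ij\phi},\qquad c_j=2\left(\frac{\sin(j/(200n))}{j/(200n)}\right)^4,\quad c_0=2.$$

We have $c_j\ge1$ for $|j|\le n$, $\sum c_j\le Cn$ and $\sum|j|c_j\le Cn^2$. Also $0\le\hat c\le Cn$, and $\hat c(\phi)=0$ for $\|\phi\|\ge1/(50n)$.

The function $g(z):=\log|2\sinh(z/2)|$ is subharmonic and has period $2\pi\mathrm i$. It is even in $\operatorname{Re}z$ and increases with $|\operatorname{Re}z|$. Put $\eta:=n^{-2}$ and $g_\eta(z):=\max\{g(z+\eta),g(z-\eta)\}$. Then $g_\eta$ is continuous and subharmonic, $g_\eta\ge g$, and

$$g_\eta(\alpha+\mathrm i\phi)=\frac{|\alpha|+\eta}{2}-\sum_{r\ge1}\frac{e^{-r(|\alpha|+\eta)}}{r}\cos r\phi. \tag{3}$$

Define

$$H_0(\xi):=\tfrac12\sum_{j\in\mathbb Z}c_j\big(|L_j\xi|+|j\xi_2|\big),\qquad
\varphi_0(\zeta):=\sum_{j\in\mathbb Z}c_j\big(g_\eta(L_j\zeta)+g_\eta(j\zeta_2)\big),$$

$$\varphi(\zeta):=\varphi_0(\zeta)-\sum_{j=1}^n(g_\eta-g)(L_j\zeta).$$

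(The terms $g_\eta(j\zeta_2)$ imitate the Euler factor in Jacobi's triple product.) The series converge locally uniformly. Since $c_1,\dots,c_n\ge1$, the function $\varphi$ is a combination of plurisubharmonic functions with nonnegative coefficients. Locally near $V_j$ we have $\varphi\le\log\operatorname{dist}(L_j\zeta,2\pi\mathrm i\mathbb Z)+O(1)$. This gives (c), because $|z|^{-2}$ is not integrable at $0\in\mathbb C$.

Let $\tau$ be a standard Cauchy variable, so that $e^{-r|\alpha|}\cos r\phi=\mathbb E\cos r(\phi+\tau\alpha)$. Inserting this in (3) and summing over $j$ gives

$$\varphi_0=H_0+\eta\sum_jc_j-\sum_{r\ge1}\frac{e^{-r\eta}}r\,\mathbb E\Big[\big(1+\cos r(\omega_1+\tau\xi_1)\big)\,\hat c\big(r\omega_2+r\tau\xi_2\big)\Big]. \tag{4}$$

The expectation lies between $0$ and $2I_r$, where $I_r:=\mathbb E\,\hat c(r\omega_2+r\tau\xi_2)$. Since $\varphi\le\varphi_0$, (a) follows.

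Now let $\zeta$ be $q$-good. The derivative of $g$ in the real direction is bounded by $C(1+1/\operatorname{dist}(z,2\pi\mathrm i\mathbb Z))$. Hence $\varphi_0-\varphi\le Cn^2\eta=C$. By (4), it remains to show

$$\sum_{r\ge1}e^{-r\eta}I_r/r\le C\log n. \tag{5}$$

For $k>0$ the density of $k\tau$ modulo $2\pi$ is at most $C(1+k/(k^2+\|\phi\|^2))$. Together with the properties of $\hat c$, this yields

$$I_r\le C\Big(1+\frac1{r|\xi_2|+1/n}\Big),\qquad\text{and}\qquad I_r\le C\Big(1+\frac{r|\xi_2|}{\|r\omega_2\|^2}\Big)\quad\text{if }\|r\omega_2\|\ge\frac1{25n}. \tag{6}$$

Both bounds also hold for $\xi_2=0$.

For $0<r<q$ we have $\|r\omega_2\|\ge(2\pi-1)/q\ge5/q\ge1/(25n)$. Thus any $q$ consecutive multiples of $\omega_2$ are $5/q$-separated modulo $2\pi$. Since $|\xi_2|\le2500/q^2$,

$$\sum_{0<r<q}\frac{I_r}r\le C\log q+C|\xi_2|\sum_{0<r<q}\|r\omega_2\|^{-2}\le C\log n .$$

Next consider a block $lq\le r<(l+1)q$ with $l\ge1$, and put $k:=lq|\xi_2|+1/n$. Then

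$$k\ge \frac q{48}\big(|\xi_2|+n^{-2}\big)\ge\frac{qU(\xi)}{48n^2}\ge\frac1{24q}.$$

Use the first bound in (6) when $\|r\omega_2\|\le k$ and the second otherwise. This gives $I_r\le C(1+k/(k^2+\|r\omega_2\|^2))$. By separation, the sum of $I_r$ over the block is at most $C(q+1/k)\le Cq$. So the block contributes at most $Ce^{-l\eta}/l$ to (5). Summation over $l$ proves (5), and hence (b). ∎

The second weight is convex. It determines $Z$, $A$ and the size of the masses. Let $1\le\lambda\le n$. Eventually $\lambda$ will be a large multiple of $\log n$; until it is chosen, no constant $C$ depends on $\lambda$. Define

$$\rho:=R-\log(1+R)+U-\log(1+U),\qquad \Theta:=H_0+\lambda\rho,$$

$$H(\xi):=H_0(\xi)+\lambda\big(|\tilde\xi|+|\tilde\xi_2|\big).$$

Then

$$H-2\lambda\log(1+R)\le\Theta\le H+2\lambda-\lambda\log(1+R), \tag{7}$$

and differentiation gives

$$\xi'\nabla\rho(\xi)=R+U-2,\qquad
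v'\nabla^2\rho(\xi)\,v=\frac{|\tilde v|^2}{R(1+R)}+\frac{\det(\tilde\xi,\tilde v)^2}{R(1+R)^2}+\frac{\tilde v_2^{\,2}}{U(1+U)}. \tag{8}$$

Let

$$Z:=\{\beta\in\mathbb Z^2:\ \beta'\xi<H(\xi)\ \text{ for all }\xi\ne0\}.$$

This set contains all lattice points with $|a|\le\frac23\lambda n$ and $|b|\le\frac23\lambda n^2$. It is contained in the box $|a|\le C\lambda n$, $|b|\le C\lambda n^2$. Hence

$$\lambda^2n^3\le|Z|\le C\lambda^2n^3\le Cn^5. \tag{9}$$

For $\beta\in Z$ the function $\Theta(\xi)-\beta'\xi$ is strictly convex, and by (7) it tends to infinity with $|\xi|$. Let $\xi_\beta$ be its minimizer, and put

$$W(\beta):=\exp\big(\Theta(\xi_\beta)-\beta'\xi_\beta\big)>0 .$$

By Bertrand's postulate we can fix one prime in each interval $(2^l,2^{l+1}]$, $l\ge1$. Let $\mathcal P$ consist of those that do not exceed $48n$. Define

$$A_0:=\{\beta\in Z:R(\xi_\beta)>n^2\},$$

$$A_q:=\{\beta\in Z\cap(\Lambda_{q,0}\cup\Lambda_{q,(q-1)/2}):\ U(\xi_\beta)\ge n^2/q^2\},\qquad A:=A_0\cup\bigcup_{q\in\mathcal P}A_q.$$

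**Lemma 3.5 (Number of components)** $|A|\le C\lambda^2n^2$.

**Proof:** The derivative of $t\mapsto\Theta(t\xi_\beta)-t\beta'\xi_\beta$ vanishes at $t=1$. By (8) and the homogeneity of $H_0$, this gives $\beta'\xi_\beta\ge H(\xi_\beta)-2\lambda$. Therefore

$$(\hat\beta-\beta)'\xi_\beta\le2\lambda\qquad\text{for all }\hat\beta\in Z.$$

Call the subsets of $Z$ with fixed $a$ columns, and those with fixed $b$ rows. It follows that $\beta$ is within $2\lambda/|\xi_{\beta,2}|$ of an end of its column, and within $2\lambda/|\xi_{\beta,1}|$ of an end of its row. There are at most $C\lambda n$ columns and $C\lambda n^2$ rows.

If $\beta\in A_0$, then $|\xi_{\beta,1}|\ge n/2$ or $|\xi_{\beta,2}|\ge1/2$. So $|A_0|\le C\lambda n^2+C\lambda^2n$.

Every $\beta\in Z$ is within $C\lambda n^2/U(\xi_\beta)$ of an end of its column. For $U(\xi_\beta)\ge2$ this follows from $|\xi_{\beta,2}|\ge U(\xi_\beta)/(2n^2)$. Otherwise it follows from the length of the column. For $\beta\in A_q$ the distance is thus at most $C\lambda q^2$. Each $\Lambda_{q,m}$ contains every $q$th point of a column, so $|A_q|\le C\lambda^2nq$. Finally, $\sum_{q\in\mathcal P}q\le Cn$. ∎

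For the next two lemmas fix $\beta_*\in Z\setminus A$. Write $\xi_*:=\xi_{\beta_*}$, $R_*:=R(\xi_*)$ and $U_*:=U(\xi_*)$, so that $1\le U_*\le R_*\le n^2$. Define the quadratic form

$$Q(v):=\frac{|\tilde v|^2}{R_*^2}+\frac{\det(\tilde\xi_*,\tilde v)^2}{R_*^3}+\frac{\tilde v_2^{\,2}}{U_*^2}.$$

It satisfies

$$n^{-2}|v|^2\le Q(v)\le3n^4|v|^2\qquad(v\in\mathbb R^2). \tag{10}$$

Put $\epsilon:=1/2500$.

**Lemma 3.6 (Local geometry)** *(a) If $Q(v)\le1$, then $R(\xi_*+v)\le2R_*$ and*

$$\Theta(\xi_*+v)\ge\Theta(\xi_*)+\beta_*'v+\lambda Q(v)/64 .$$

*(b) There are $q\in\mathcal P$ and $m\in\{0,(q-1)/2\}$ such that, with $\omega^{(t)}:=\frac{2\pi t}q(m,1)$, all points*

$$\xi_*+v+\mathrm i(\omega^{(t)}+w),\qquad 1\le t<q,\quad Q(v)+Q(w)\le\epsilon^2,$$

*are $q$-good.*

**Proof:** (a) On the segment from $\xi_*$ to $\xi_*+v$ we have $R\le2R_*$ and $U\le2U_*$, while $\det(\tilde\xi,\tilde v)$ is constant. By (8), $v'\nabla^2\rho\,v\ge Q(v)/32$ on this segment. Minimality of $\xi_*$ means that $\beta_*-\lambda\nabla\rho(\xi_*)$ is a subgradient of $H_0$ at $\xi_*$. Taylor's formula for $\rho$ now gives the claim.

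(b) Since $12n/\sqrt{U_*}\ge12$, there is $q\in\mathcal P$ with

$$12n/\sqrt{U_*}\le q\le48n/\sqrt{U_*}. \tag{11}$$

We have $|\tilde v_2|,|\tilde w_2|\le\epsilon U_*$ and $144\,n^2/q^2\le U_*\le2304\,n^2/q^2$. This gives the first two conditions of definition 3.3, for either choice of $m$.

Call $j\in E_n$ critical if $n|L_j\xi_*|<\sqrt{R_*}$. Note that $nL_j\xi=\tilde\xi_1-(j/n)\tilde\xi_2$. If a critical $j$ exists, then

$$R_*\le U_*+|\tilde\xi_{*,1}|\le2U_*+\sqrt{R_*},$$

and hence $R_*\le4U_*$. Two critical indices $j,k$ therefore satisfy $|j-k|\,|\tilde\xi_{*,2}|<4n\sqrt{U_*}$. This implies

$$|j-k|<5n/\sqrt{U_*}<(q-1)/2.$$

Here we used $|\tilde\xi_{*,2}|\ge\frac45U_*$ if $U_*\ge2$, and $|j-k|<n$ otherwise. So one of the residues $0$ and $(q-1)/2$ modulo $q$ is not represented by a critical index. Choose it as $m$.

It remains to check the third condition. With $(z_1,z_2)^\perp:=(-z_2,z_1)$ we have the identity

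$$R_*^2\,\tilde v=\tilde v+(\tilde\xi_*'\tilde v)\,\tilde\xi_*+\det(\tilde\xi_*,\tilde v)\,\tilde\xi_*^{\perp}.$$

Take the scalar product with $(1,-j/n)$, and use $|\tilde v|\le\epsilon R_*$ and $|\det(\tilde\xi_*,\tilde v)|\le\epsilon R_*^{3/2}$. The result is

$$n|L_jv|\le\epsilon\big(n|L_j\xi_*|+3\sqrt{R_*}\big),$$

and the same holds for $w$.

If $j$ is not critical, then $|L_j(\xi_*+v)|\ge(1-4\epsilon)|L_j\xi_*|\ge1/(2n)$. If $j$ is critical, then $|L_jw|\le8\epsilon\sqrt{U_*}/n\le1/q$ by (11). In that case $L_j\omega^{(t)}=2\pi t(m-j)/q$ with $q\nmid t(m-j)$. Hence $\|L_j(\omega^{(t)}+w)\|\ge5/q\ge1/(10n)$. ∎

**Lemma 3.7 (One negative atom)** *There is an absolute constant $K\ge1$ such that, for $\lambda=K\log n$, some null measure $\mu_{\beta_*}$ supported in $Z$ satisfies*

$$\mu_{\beta_*}\{\beta_*\}\le-n^{-5}W(\beta_*),\qquad \mu_{\beta_*}\{\beta\}\le n^{-11}W(\beta)\quad\text{for all }\beta\in Z\setminus A .$$

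**Proof:** Put $\kappa:=\lambda/128$ and $\delta:=e^{-\kappa\epsilon^2/4}$. Extend $Q$ to a holomorphic quadratic polynomial on $\mathbb C^2$. For $z=v+\mathrm iw$ define

$$G(z):=\exp\big(\Theta(\xi_*)+\beta_*'z+\kappa Q(z)\big),\qquad N(z):=Q(v)+Q(w).$$

Since $\operatorname{Re}Q(z)=Q(v)-Q(w)$, lemma 3.6(a) gives

$$|G(z)|\le\exp\big(\Theta(\xi_*+v)-\kappa N(z)\big)\qquad\text{if }Q(v)\le1. \tag{12}$$

Fix a smooth $\psi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$. Let $\psi:=\psi_0(N/\epsilon^2)$. With $q$ and $\omega^{(t)}$ from lemma 3.6(b), put

$$P(\zeta):=\sum_{t=1}^{q-1}\ \sum_{l\in\mathbb Z^2}(\psi G)\big(\zeta-\xi_*-\mathrm i\omega^{(t)}-2\pi\mathrm il\big).$$

This is a smooth function on $\mathcal M$. Its support is compact and consists of $q$-good points.

*Holomorphic correction.* By (10), the volume of this support, the number of nonzero terms at any point and the gradient of $\psi$ are all at most $n^C$. Since $G$ is holomorphic and $\psi$ is constant for $N\le\epsilon^2/2$, (12) yields

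$$|\bar\partial P|\le n^C\delta\,e^{\Theta}.$$

On the support of $P$ we have $\varphi+\lambda\rho\ge\Theta-C\log n$ by lemma 3.4(b). There, $R\le2n^2$, so by (8) the Hessian of $\lambda\rho$ has eigenvalues at least $1/(8n^2)$. Theorem 3.2 with $\chi=\lambda\rho$ gives a holomorphic function $f=P-u$ with

$$\int_{\mathcal M}|u|^2e^{-2\Theta}\le C\int_{\mathcal M}|u|^2e^{-2\varphi-2\lambda\rho}\le n^C\delta^2. \tag{13}$$

The first inequality is lemma 3.4(a). Near $V_1,\dots,V_n$ we have $P=0$ and thus $f=-u$. By lemma 3.4(c), $f$ vanishes on these curves.

*Support of the coefficients.* For a function $B$ on $\mathcal M$ and $\beta\in\mathbb Z^2$, write

$$[B](\beta,\xi):=\frac1{4\pi^2}\int_{[0,2\pi]^2}B(\xi+\mathrm i\omega)\,e^{-\beta'(\xi+\mathrm i\omega)}\,d\omega .$$

The Laurent expansion of $f$ is $\sum_\beta f_\beta e^{\beta'\zeta}$, where $f_\beta=[f](\beta,\xi)$ for every $\xi$. By (13), Fubini's theorem and the Cauchy–Schwarz inequality, every disc of radius $n^{-3}$ in $\mathbb R^2$ contains a point $\xi$ with

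$$\big|f_\beta-[P](\beta,\xi)\big|\le n^C\delta\,e^{\Theta(\xi)-\beta'\xi}\qquad\text{for all }\beta\in\mathbb Z^2. \tag{14}$$

If $\beta\notin Z$, there is a ray from the origin on which $\beta'\xi\ge H(\xi)$. By (7), the Lipschitz function $\Theta(\xi)-\beta'\xi$ tends to $-\infty$ along this ray. Move the disc to infinity along it. Since $P$ has compact support, (14) gives $f_\beta=0$. Hence

$$\mu_{\beta_*}\{\beta\}:=\operatorname{Re}f_\beta$$

defines a null measure supported in $Z$.

*Signs of the coefficients.* Let $\beta\in Z\setminus A$. Take $\xi$ as in (14) with $|\xi-\xi_\beta|\le n^{-3}$. The Lipschitz constant of $\Theta(\xi)-\beta'\xi$ is at most $C\lambda n^2\le Cn^3$, so

$$e^{\Theta(\xi)-\beta'\xi}\le CW(\beta). \tag{15}$$

Put $v:=\xi-\xi_*$. If $Q(v)>\epsilon^2$, then $[P](\beta,\xi)=0$, and therefore $|f_\beta|\le n^C\delta W(\beta)$.

Suppose that $Q(v)\le\epsilon^2$. Lemma 3.6(b) gives $U(\xi)\ge2n^2/q^2$, so that

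$$U(\xi_\beta)\ge U(\xi)-1/n\ge U(\xi)/2\ge n^2/q^2.$$

Since $\beta\notin A_q$, it follows that $\beta\notin\Lambda_{q,m}$. Thus $\sum_{t=1}^{q-1}e^{-\mathrm i\beta'\omega^{(t)}}=-1$. Unfolding the sum over $l$ gives

$$[P](\beta,\xi)=-\frac1{4\pi^2}\int_{\mathbb R^2}(\psi G)(v+\mathrm iw)\,e^{-\beta'(\xi_*+v+\mathrm iw)}\,dw .$$

Where $\psi\ne1$ we have $e^{-\kappa N}\le\delta e^{-\kappa Q(w)/2}$. By (10), (12) and (15), replacing $\psi$ by $1$ changes the right side by at most $n^C\delta W(\beta)$. The resulting Gaussian integral does not depend on $v$, by Cauchy's theorem. Evaluate it at $v=0$, writing $Q$ also for the matrix of the form. Together with (14), this gives

$$|f_\beta+\Gamma(\beta)|\le n^C\delta W(\beta),$$

where

$$\Gamma(\beta):=\frac{e^{\Theta(\xi_*)-\beta'\xi_*}}{4\pi\kappa\sqrt{\det Q}}\exp\Big(-\frac{(\beta-\beta_*)'Q^{-1}(\beta-\beta_*)}{4\kappa}\Big)>0 .$$

In both cases $\operatorname{Re}f_\beta\le n^C\delta W(\beta)$. For $\beta=\beta_*$ the second case applies, since $Q(v)\le3n^{-2}$ by (10). Moreover,

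$$\Gamma(\beta_*)\ge\frac{W(\beta_*)}{12\pi\kappa n^4}\ge3n^{-5}W(\beta_*).$$

The exponent $C$ depends neither on $\lambda$ nor on $\beta_*$. We can therefore choose $K$ so that $\lambda=K\log n$ gives $n^C\delta\le n^{-11}$. For large $n$ this choice satisfies $1\le\lambda\le n$, and both assertions follow. ∎

**Proof of theorem 3.1:** Take $\lambda=K\log n$. The sizes of $A$ and $Z$ are given by lemma 3.5 and (9). In particular, $Z\setminus A\neq\emptyset$. The measure

$$\mu:=\sum_{\beta_*\in Z\setminus A}\mu_{\beta_*}$$

is null and supported in $Z$. For $\beta\in Z\setminus A$, lemma 3.7 and (9) give

$$\mu\{\beta\}\le\big(-n^{-5}+|Z|\,n^{-11}\big)W(\beta)<0 .$$

The assertion about mixtures follows from (2). ∎

**Remark 3.8 (Discrete tomography)** *For small $\theta>0$ the function $1_A-\theta\mu$ takes values in $[0,1]$. It has the same line sums as $1_A$ in the directions $(1,-j)$, $j=1,\dots,n$. So the linear programming relaxation studied by Fishburn, Schwander, Shepp and Vanderbei (1997) can fail to have a unique solution for a set of $O(n^2\log^2n)$ lattice points.*

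## 4 Matching Identifiability Results

We now show that the example is optimal up to the factor $\log^2n$. The use of the first nonvanishing moments and the 2-adic estimate (16) are due to Alpers (2026, sections 3 and 4). His statement for weighted sets bounds $|S(\mu)|$. We need a bound for $|S(\mu^+)|$, which theorem 3.1 shows can be much smaller. We therefore give the whole argument in the form required.

**Theorem 4.1 (Integer carriers)** *Let $X\subset\mathbb Z$ have $n\ge2$ elements. Suppose that a residue class modulo a power of $2$ contains at least $k$ of them and misses at least $k$ of them. Put $r:=k-2\log_2(2n^2)$. Then*

$$s(X)\ge\tfrac12\,r(n-r).$$

**Proof:** If the class is $x_0+2^l\mathbb Z$, transform the carriers by $x\mapsto2^{1/2-l}(x-x_0)$. Let $\nu$ be an extension of the 2-adic valuation to $\mathbb C$, with $\nu(2)=1$ and $\nu(0)=\infty$. Now at least $k$ carriers have $\nu(x)\ge\frac12$, and at least $k$ have $\nu(x)\le-\frac12$.

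Let $\mu\ne0$ be null for this design, and let $s:=|S(\mu^+)|$. We may assume that $r>0$ and $s\le n^2$. Let $D$ be the least degree of a polynomial in $(a,b)$ with nonzero $\mu$-integral. Some product of $s$ affine functions vanishes on $S(\mu^+)$ but not at a chosen negative atom. Its square has negative integral, so $D\le2s\le2n^2$.

Put $d_i:=\int a^ib^{D-i}d\mu$. The polynomial

$$\int(ax+b)^D\,d\mu=\sum_{i=0}^DP_ix^i,\qquad P_i=\binom Di d_i,$$

is nonzero and vanishes at all carriers. Hence $D\ge n$. Write it as $c\prod_{l=1}^D(u_l+v_lx)$ with $\min\{\nu(u_l),\nu(v_l)\}=0$, allowing $v_l=0$. At least $k$ factors have $\nu(u_l)\ge\frac12$, and at least $k$ have $\nu(v_l)\ge\frac12$. Expanding the product gives

$$\nu(P_i)\ge\nu(c)+\tfrac12\big(k-\min\{i,D-i\}\big).$$

By Gauss's lemma, $\min_i\nu(P_i)=\nu(c)$. By Legendre's formula, $0\le\nu\big(\binom Di\big)\le\log_2D$. Let $i_0$ be the smallest index that minimizes $\nu(d_i)$. Then $\nu(P_{i_0})\le\nu(c)+\log_2D$, and therefore

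$$\min\{i_0,D-i_0\}\ge k-2\log_2D\ge r. \tag{16}$$

Let $\mathcal V$ be the real span of the monomials that divide $a^{i_0}b^{D-i_0}$ and have degree less than $D/2$. There are $(i_0+1)(D-i_0+1)$ divisors in all, and at most $D+1$ have degree $D/2$. Passing to the complementary divisor exchanges the degrees below and above $D/2$. Thus

$$\dim\mathcal V\ge\tfrac12\,i_0(D-i_0)\ge\tfrac12\,r(n-r).$$

Suppose that $s<\dim\mathcal V$. Then some nonzero $f\in\mathcal V$ vanishes on $S(\mu^+)$. Since $\deg f^2<D$, we have $\int f^2d\mu=0$. So $f$ vanishes at the negative atoms as well.

Let $\sum_lf_la^lb^{t-l}$ be the homogeneous part of $f$ of highest degree $t$. Let $l_0$ be the largest index that minimizes $\nu(f_l)$. By the definition of $\mathcal V$, the exponents in the following integral are nonnegative, and

$$0=\int f(a,b)\,a^{i_0-l_0}\,b^{D-i_0-(t-l_0)}\,d\mu=\sum_lf_l\,d_{i_0+l-l_0}.$$

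The term $l=l_0$ has strictly smaller valuation than every other term. For $l>l_0$ this follows from the choice of $l_0$, and for $l<l_0$ from the choice of $i_0$. The sum is therefore nonzero, a contradiction. Hence $s\ge\dim\mathcal V$, and lemma 2.3 completes the proof. ∎

**Corollary 4.2 (Rational and equidistant carriers)** *For every $X\subset\mathbb Q$ with $n\ge2$ elements,*

$$s(X)\ge n^2/9-Cn\log n .$$

*For the equidistant design, $s(E_n)\ge n^2/8-C\log^2n$.*

**Proof:** Rescale $X$ into $\mathbb Z$. Starting from $\mathbb Z$, repeatedly split the current class modulo the next power of $2$, and keep a half containing at least as many carriers as the other. Stop when at most $2n/3$ carriers remain. Then more than $n/3$ remain, so theorem 4.1 applies with $k=\lceil n/3\rceil$. For $E_n$ take the even numbers and $k=\lfloor n/2\rfloor$. ∎

Further crossed variables do not change the critical number:

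**Theorem 4.3 (Factorial designs)** *For every nonempty finite $X\subset\mathbb R$ and every $p\ge1$, $s(X^p)=s(X)$. In particular, (1) holds.*

**Proof:** The map $(a,b)\mapsto(a,0,\dots,0,b)$ turns a null measure for $X$ into one for $X^p$. So $s(X^p)\le s(X)$.

Conversely, let $\mu$ be null for $X^p$ with $|S(\mu^+)|<s(X)$. Suppose that $\mu$ is null for $\mathbb R^{l-1}\times X^{p-l+1}$, as it is for $l=1$. Fix all coordinates except the $l$th of a point $x$ in this set. The image of $\mu$ under

$$\beta\mapsto\Big(\beta_l,\ \beta_{p+1}+\sum_{i\le p,\ i\ne l}x_i\beta_i\Big)$$

is null for $X$ and has fewer than $s(X)$ positive atoms. By lemma 2.3 it is zero. Hence $\mu$ is null for $\mathbb R^{l}\times X^{p-l}$, and by induction for $\mathbb R^p$. For some $x\in\mathbb R^p$ the map $\beta\mapsto(x',1)\beta$ is injective on $S(\mu)$. Thus $\mu=0$.

Now (1) follows from theorem 3.1 and corollary 4.2. The finitely many small values of $n$ are covered by enlarging $C$, since $s(E_n)$ is nondecreasing in $n$. ∎
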